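# The Value of Information and the Optimal Cost of Protection in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal protection of a network against a susceptible-infected-susceptible epidemic when edges can be cut only at a bounded rate and rewiring can be postponed. We work with the exact stochastic process and allow every causal adaptation law. For homogeneous infection, recovery, and cutting rates $\beta,\delta,\phi$, nodes that react to infections within distance $r$ can stabilize any network of spectral radius $\rho$ whenever $\beta\rho<\delta+(2r+1)\phi$. On $d$-regular networks of growing girth, no law of this radius keeps outbreaks bounded if $\beta(d-2)>\delta+(2r+1)\phi$. When degree and girth tend to infinity and $\beta d\to b>\delta$, with $b$ outside a discrete set, the least expected number of cuts with which a fully informed planner contains one introduction is asymptotic to $2\phi d^k/(\delta+2k\phi-b)$, where $k=\lceil (b-\delta)/(2\phi)\rceil$. The cost thus passes through infinitely many thresholds, each of which raises its exponent by one. Finally, on arbitrary graphs with heterogeneous rates, a local memoryless law comes within a factor $1+\varepsilon$ of the planner's bound $N$ on the expected outbreak size. Its cost exceeds the planner's by a factor that is polynomial in $N$, $1/\varepsilon$, and the spread of the rates, and does not otherwise depend on the graph.

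## I. Introduction

People respond to an outbreak by suspending contacts, so the disease and the contact network evolve together [1]. The designer of such a response must decide how much each individual needs to know and how many contacts have to be given up. These questions are linked because suspending a contact takes time. If the disease is fast, an edge has to be attended to before either of its endpoints is infected.

Ogura and Preciado [2], [3] studied an adaptive susceptible-infected-susceptible (SIS) model in which an infected node cuts each of its edges at rate $\phi$, and cut edges return at rate $\psi$. On an arbitrary graph with spectral radius $\rho$, they proved exponential stability when
$$\beta\rho<\delta+\phi\,\frac{\delta}{\delta+\psi},\tag{1}$$
and they tuned heterogeneous rates by geometric programming. Their optimization runs over one family of laws and relies on a sufficient condition, so it does not reveal what the best law costs. They also ask in [2] for a full comparison of their information structure, in which a node knows only its own state, with that of Guo et al. [4], in which it also knows the states of its neighbors.

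The closest optimality results concern other interventions. For curing under a total budget, dynamic policies and lower bounds are given in [5], [6]. With instantaneous vaccination on trees, it is optimal to act next to the infected set [7]. A race between an infection and a single tracer is analyzed in [8], and the familiar idea of quarantining a ball around an outbreak is analyzed in [9]. To our knowledge, neither the value of the observation radius nor the optimal cost over all feedback laws has been determined for rate-limited cutting.

This paper gives three results.

1. **Information.** With homogeneous rates, a law of radius $r$ stabilizes every graph with $\beta\rho<\delta+(2r+1)\phi$. On $d$-regular graphs of large girth, this is optimal among all laws of radius $r$, up to replacing $d$ by $d-2$. Each additional hop of information is therefore worth $2\phi$.
2. **Cost.** On locally tree-like regular graphs of large degree, we find the optimal cost with its sharp constant, for every radius and away from the thresholds themselves. For irregular tree-like graphs whose Perron vector has comparable entries, we find it up to a constant factor.
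3. **Arbitrary networks.** For any graph, rates, and prices, a local memoryless law is nearly as protective as the best centralized law. The ratio of their costs is bounded in terms of the permitted outbreak size, the accuracy, and the spread of the rates.

Our lower bounds allow any rewiring, including that of [2]. The laws that we construct suspend rewiring near the infection.

Section II describes the model. Section III proves the stability condition and its converse. Sections IV and V treat the optimal cost in the homogeneous and heterogeneous cases, and Section VI evaluates the resulting formula in an example.

### A. Mathematical Preliminaries

Throughout, $\mathcal G_0=(\mathcal V,\mathcal E_0)$ is a finite, connected, simple, undirected graph with $n\ge2$ nodes, $m$ edges, and maximum degree $\Delta$. Its adjacency matrix has spectral radius $\rho$ and a positive eigenvector $w$, normalized by $\max_iw_i=1$. We let $\kappa$ be any number with $\min_iw_i\ge1/\kappa$. Then $\rho\le\Delta\le\kappa\rho$. For a $d$-regular graph, $\rho=d$ and we may take $\kappa=1$.

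A *unit flow* on an infinite, locally finite, rooted tree $\mathcal T$ is a nonnegative function $\mu$ on the nodes that equals $1$ at the root and whose value at each node is the sum of its values at the children. Write $|x|$ for the depth of $x$. The *branching number* $\operatorname{br}\mathcal T$ is the supremum of those $\zeta$ for which some unit flow satisfies $\sup_x\zeta^{|x|}\mu(x)<\infty$ [10]. The $d$-regular tree has branching number $d-1$.

For a jump process $Z$, we denote its drift by $\mathcal AZ$. Thus $E[Z(\sigma)]=Z(0)+E\int_0^\sigma\mathcal AZ\,dt$ for bounded stopping times $\sigma$.

## II. The SIS Model under General Adaptation Laws

We build the model from independent Poisson processes, following Harris [11].

**Definition II.1.** Each node is susceptible or infected, and each edge of $\mathcal G_0$ is present or absent. Given $\beta_i,\delta_i,\phi_i>0$ and $\psi_e\ge0$, the state changes at the following marks.

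a) A *recovery mark* occurs at node $i$ at rate $\delta_i$. It makes $i$ susceptible.

b) An *arrow* from $i$ to a neighbor $j$ occurs at rate $\beta_j$. It infects $j$ if $i$ is infected and $\{i,j\}$ is present.

c) A *cutting mark* of node $i$ occurs on each edge $e\ni i$ at rate $\phi_i$. If accepted, it makes $e$ absent.

d) A *rewiring mark* occurs on $e$ at rate $\psi_e$. If accepted, it makes $e$ present.

An *adaptation law* decides whether to accept each cutting or rewiring mark. It may use the graph, the rates, the initial state, all earlier marks, and independent randomness.

In other words, a law chooses cutting rates in $[0,\phi_i]$ and rewiring rates in $[0,\psi_e]$ at every instant. We measure the information it uses as follows.

**Definition II.2.** A law has *radius* $r\in\{0,1,\dots,\infty\}$ if no cutting mark of a node $i$ is accepted before some node within distance $r$ of $i$ in $\mathcal G_0$ has been infected.

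Once a node has seen an infection, it is unrestricted. Every law has radius $\infty$.

**Remark II.3.** The model of [2] accepts the cutting marks of infected nodes and all rewiring marks. It has radius $0$. The model of [4] cuts edges with exactly one infected endpoint and rewires edges with none. It has radius $1$.

Let $I(t)$ be the infected set. An *episode* is a maximal period during which a given node is infected. The *outbreak size* $S$ is the number of episodes, or equivalently of recoveries, so that
$$E[S]=E\int_0^\infty\sum_{i\in I(t)}\delta_i\,dt.\tag{2}$$
In each unit of time there is a positive probability that no arrow occurs and every node has a recovery mark. Hence $S$ and the extinction time have finite moments of all orders under every law.

Since rates now vary with time, we charge for the cuts performed rather than for the rates. Each removal of a present edge $e$ has a price $c_e>0$, and $C$ is the total price paid. We write $P_u$ and $E_u$ when initially only $u$ is infected and all edges are present.

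**Problem II.4.** Given $r$ and $N$, find
$$J_r(N)=\inf\Big\{\max_uE_u[C]\;:\;\text{the law has radius }r\text{ and }\max_uE_u[S]\le N\Big\},$$
where $\inf\emptyset=\infty$, together with a law that attains or approaches it.

The model is *homogeneous* if $\beta_i=\beta$, $\delta_i=\delta$, $\phi_i=\phi$, and $c_e=1$ for all $i$ and $e$. We assume this in Sections III and IV.

## III. Stability Analysis

We first introduce a family of memoryless laws.

**Definition III.1.** Let $h\ge1$ be an integer and $k=\lceil h/2\rceil$. A node is *alert* if a path of at most $k-1$ present edges joins it to an infected node. The *ring law of order $h$* is as follows.

- If $h$ is odd, it accepts exactly the cutting marks of alert nodes.
- If $h$ is even, it accepts exactly the cutting marks on edges with an alert endpoint.
- It accepts a rewiring mark exactly when neither endpoint is alert.

This law has radius $\lfloor h/2\rfloor$.

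The analysis in [2] follows an infected node together with one present edge. We follow it together with the next $k$ edges that the infection might use. Suppose that $m\ge k$, and consider the random walk on $\mathcal G_0$ that moves from $i$ to a neighbor $v$ with probability
$$p_{iv}=\frac{w_v}{\rho w_i}\in\Big[\frac1{\kappa\rho},\frac\kappa\rho\Big].$$
Let $H_j$ be the set of the first $j$ distinct edges that it traverses. For the current state, define
$$f_j(i)=P(\text{all edges of }H_j\text{ are present}\mid\text{the walk starts at }i),\qquad Z_j=\sum_{i\in I}w_if_j(i).$$
In particular, $f_0=1$. Let $e_1$ be the first edge of the walk, and let $H_j'$ be the set of the first $j$ distinct edges traversed from the second step on. Let $\varepsilon_0$ be the maximum of $P(e_1\in H'_j)$ over all starting nodes and all $j<k$.

**Theorem III.2.** *Under the ring law of order $h$, in every state,*
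$$\mathcal AZ_k\le(\beta\rho-\delta-h\phi)Z_k,\tag{3}$$
$$\mathcal AZ_j\le-\delta Z_j+\beta\rho\,(Z_{j+1}+\varepsilon_0Z_0),\qquad 0\le j<k.\tag{4}$$

*Proof.* Recoveries contribute $-\delta Z_j$ to $\mathcal AZ_j$.

Let $H$ be a connected set of at most $k$ edges that touches an infected node $i$. If exactly one edge of $H$ is absent, then that edge has an alert endpoint and is not rewired. Rewiring therefore does not change $Z_j$ for $j\le k$.

Cutting can only decrease $Z_j$. Suppose that $H$ has exactly $k$ edges, all present. Each has an alert endpoint, so for even $h$ they are cut at total rate $2k\phi=h\phi$. Moreover, every node of $H$ is alert, except possibly the far end when $H$ is a path starting at $i$. For odd $h$ the total rate is thus at least $(2k-1)\phi=h\phi$. In both cases cutting contributes at most $-h\phi Z_k$ to $\mathcal AZ_k$.

Let $a_{iv}$ be the indicator that $\{i,v\}$ is present. Infections contribute at most
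$$\beta\sum_{i\in I}\sum_va_{iv}w_vf_j(v)=\beta\rho\sum_{i\in I}w_i\sum_vp_{iv}a_{iv}f_j(v).$$
The last inner sum is the probability that all of $\{e_1\}\cup H_j'$ is present, for the walk from $i$. For $j=k$ this set contains $H_k$, so the probability is at most $f_k(i)$. For $j<k$ the set equals $H_{j+1}$ unless $e_1\in H_j'$, so the probability is at most $f_{j+1}(i)+\varepsilon_0$. Adding the contributions proves (3) and (4). ∎

Inequality (3) is closed, and it leads to the following condition.

**Theorem III.3.** *Let $\beta\rho<\delta+h\phi$ and $0<\alpha<\min\{\delta+h\phi-\beta\rho,\ \delta,\ 2\phi\}$. Under the ring law of order $h$, from every initial state,*
$$E|I(t)|\le K|I(0)|e^{-\alpha t},$$
*where $K$ depends only on $\beta,\delta,\phi,h,\alpha,\rho$, and $\kappa$. In particular, radius $r$ suffices for such a bound whenever $\beta\rho<\delta+(2r+1)\phi$.*

*Proof.* Call a component of the current graph *small* if it has fewer than $k$ edges, and *large* otherwise. Let $B$ be the number of infected nodes in large components.

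If $i$ lies in a large component, some walk of at most $2k$ steps from $i$ uses exactly $k$ distinct edges, all present. Hence $f_k(i)\ge(\kappa\rho)^{-2k}$, and (3) gives
$$E[B(t)]\le\kappa(\kappa\rho)^{2k}|I(0)|\,e^{-(\delta+h\phi-\beta\rho)t}.\tag{5}$$
If $m<k$, then $B=0$ and (5) is trivial.

Choose $s>2$ with $\alpha':=\min\{\delta,2\phi(1-2/s)\}>\alpha$. Give each small component containing an infected node the weight $s^j$, where $j$ is its number of edges, and let $Y$ be the total weight. All nodes of such a component are alert, so no edge incident to it is rewired. If $j=0$, its weight disappears at rate $\delta$. If $j\ge1$, a cut occurs at rate at least $2\phi$ and replaces $s^j$ by at most $2s^{j-1}$.

The only other way to create weight is a cut in a large component that leaves an infected node $i$ in a small one. The cut edge has an endpoint within distance $k-1$ of $i$, which leaves at most $k\Delta^k$ choices. Therefore
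$$\mathcal AY\le-\alpha'Y+2\phi k\Delta^ks^kB.$$
Since $Y(0)\le s^k|I(0)|$ and $|I|\le B+kY$, the claim follows from (5) and Grönwall's inequality. ∎

We next show that memory, randomization, and knowledge of the graph cannot improve the coefficient $2r+1$. The proof uses Lyons' second-moment method for percolation on trees [10].

**Theorem III.4.** *Let $r<\infty$, and let $\mathcal T$ be an infinite, locally finite, rooted tree with*
$$\beta(\operatorname{br}\mathcal T-1)>\delta+(2r+1)\phi.$$
*There is $c>0$ with the following property for every $\ell$. If the ball of radius $\ell+r$ around $u$ induces in $\mathcal G_0$ the same rooted graph as the ball around the root in $\mathcal T$, then under every law of radius $r$,*
$$P_u(\text{the infection reaches distance }\ell\text{ from }u)\ge c.$$

*Proof.* Put $t_u=0$. For a child $y$ of $x$, let $t_y$ be the time of the first arrow from $x$ to $y$ after $t_x$. The increments $t_y-t_x$ are independent exponential variables of rate $\beta$.

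Let $u=v_0,\dots,v_\ell=x$ be the path to a node of depth $\ell$. Write $t_i=t_{v_i}$, with $t_i=0$ for $i<0$. Let $A_x$ be the event that, for each $0\le i<\ell$,

- $v_i$ has no recovery mark in $[t_i,t_{i+1}]$;
- $v_i$ has no cutting mark on $\{v_i,v_{i+1}\}$ in $[t_{i-r},t_{i+1}]$;
- $v_{i+1}$ has no cutting mark on $\{v_i,v_{i+1}\}$ in $[t_{i+1-r},t_{i+1}]$.

We claim that on $A_x$ the infection reaches depth $\ell$. Suppose it does not. Then it stays in the tree, and no node $v$ is infected before $t_v$. For $i\ge r$, every node within distance $r$ of $v_i$ is $v_{i-r}$ or one of its descendants. Hence, for every $i$, no cutting mark of $v_i$ is accepted before $t_{i-r}$. On $A_x$ the edge $\{v_i,v_{i+1}\}$ is therefore present at time $t_{i+1}$. By induction $x$ is infected at time $t_\ell$, a contradiction.

Now condition on the arrows. During $[t_i,t_{i+1}]$, the event $A_x$ forbids marks of one recovery process and of
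$$\min\{r+1,\ell-i\}+\min\{r,\ell-i\}$$
cutting processes. This number is at most $2r+1$, with equality for $i<\ell-r$. With $q=\beta/(\beta+\delta+(2r+1)\phi)$, we obtain
$$q^\ell\le P(A_x)\le q^{\ell-r}.$$

Let $x\ne y$ have depth $\ell$ and last common ancestor $z$ of depth $j$. Let $z'$ be the child of $z$ towards $y$. The event $A_y$ implies the analogous event for the path from $z'$ to $y$, with all intervals truncated below at $t_{z'}$. That event involves different increments and different mark processes from $A_x$, and is independent of it. Thus
$$P(A_x\cap A_y)\le q^{2\ell-j-2r-1}.$$
This bound also holds for $x=y$, with $j=\ell$.

The hypothesis says that $\operatorname{br}\mathcal T>1/q$. Choose $\zeta>1/q$, a constant $K_0$, and a unit flow with $\mu(z)\le K_0\zeta^{-|z|}$. Then $X=\sum_{|x|=\ell}\mu(x)\mathbf 1_{A_x}$ satisfies $E[X]\ge q^\ell$ and
$$E[X^2]\le q^{2\ell-2r-1}\sum_{j\ge0}q^{-j}\sum_{|z|=j}\mu(z)^2\le K_0\,q^{2\ell-2r-1}\sum_{j\ge0}(q\zeta)^{-j}.$$
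Hence $P(X>0)\ge E[X]^2/E[X^2]$ is bounded below independently of $\ell$. ∎

**Remark III.5.** Consider $d$-regular graphs. If $\beta d<\delta+(2r+1)\phi$, a law of radius $r$ bounds $E_u[S]$ uniformly over all of them. If $\beta(d-2)>\delta+(2r+1)\phi$, then $E_u[S]$ tends to infinity with the girth under every law of radius $r$. For $r=0$, the first condition is the limit of (1) as $\psi\to0$.

## IV. Homogeneous Case

We now solve Problem II.4 asymptotically in the following regime.

**Assumption IV.1.** The numbers $\delta,\phi,\kappa$, and $b>\delta$ are fixed, and $(b-\delta)/\phi$ is not an integer. The graph and $\beta$ vary along a sequence such that

1. $\rho\to\infty$, $\beta\rho\to b$, and $\min_iw_i\ge1/\kappa$;
2. some node $u$ with $w_u=1$ is the center of a ball that induces a tree and whose radius tends to infinity.

For example, these conditions hold with $\kappa=1$ for $d$-regular graphs whose degree and girth tend to infinity, when $\beta d\to b$.

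**Theorem IV.2.** *Let Assumption IV.1 hold, and fix $r\in\{0,1,\dots,\infty\}$.*

*(i) If $b>\delta+(2r+1)\phi$, then for each fixed $N$, eventually $J_r(N)=\infty$.*

*(ii) If $b<\delta+(2r+1)\phi$, define*
$$k=\Big\lceil\frac{b-\delta}{2\phi}\Big\rceil,\qquad h=\min\{2k,\,2r+1\},\qquad\phi_h=\begin{cases}\phi,&h\text{ odd},\\2\phi,&h\text{ even}.\end{cases}$$
*There is $N_0=N_0(b,\delta,\phi,r,\kappa)$ such that, for each fixed $N\ge N_0$,*
$$(1-o(1))\,\frac{\phi_h\,\rho^k}{\delta+h\phi-b}\;\le\;J_r(N)\;\le\;(\kappa+o(1))\,\frac{\phi_h\,\rho^k}{\delta+h\phi-b}.\tag{6}$$
*The ring law of order $h$ achieves the upper bound. For regular graphs it is therefore asymptotically optimal among all laws of radius $r$.*

*Proof.* In case (i), put $k=r+1$, $h=2r+1$, and $\phi_h=\phi$. In both cases we then have $k=\lceil h/2\rceil$ and $h\phi=2(k-1)\phi+\phi_h$. Moreover, $k=r+1$ whenever $h$ is odd.

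*Upper bound in (ii).* Use the ring law of order $h$, starting from any one infected node. Put $p=\kappa/\rho$. Until the random walk has seen $k$ distinct edges, each step uses a new edge with probability at least $1-kp$, and any prescribed edge with probability at most $p$. Hence $\varepsilon_0\le kp/(1-kp)\to0$.

The numbers $z_j=E\int_0^\infty Z_j\,dt$ are finite, and $Z_j(0)\le1$. Integrating (3) and (4) gives
$$z_k\le\frac1{\delta+h\phi-\beta\rho},\qquad\delta z_j\le1+\beta\rho\,(z_{j+1}+\varepsilon_0z_0)\quad(j<k).$$
Substituting backwards yields $z_0\le K_1+K_2\varepsilon_0z_0$, where $K_1,K_2$ eventually depend only on $b,\delta,\phi,h$. So all the $z_j$ stay bounded. By (2), $E[S]\le\delta\kappa z_0$, which provides $N_0$.

Let $T_j$ be the number of walks that start at an infected node and consist of $j$ distinct present edges. A given walk $(v_0,\dots,v_j)$ is followed by the random walk with probability $w_{v_j}/(\rho^jw_{v_0})$. Thus $T_j\le\kappa\rho^jZ_j$.

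Consider a present edge with an alert endpoint. If some endpoint is within current distance $k-2$ of $I$, the edge ends a walk counted by $T_j$ for some $j<k$. Otherwise each alert endpoint gives a separate walk counted by $T_k$ that ends with this edge. The total cutting rate is therefore at most $\phi_hT_k+2\phi\sum_{j<k}T_j$. Consequently
$$E[C]\le\kappa\phi_h\rho^kz_k+O(\rho^{k-1}),$$
which is the upper bound in (6).

*A stopping time.* For the remaining claims, take any law of radius $r$ with $E_u[S]\le N$, where $u$ is the node in Assumption IV.1. Fix $\eta>0$ and let $t_0=N/(\delta\eta)$. By (2), there is a deterministic $t_1\le t_0$ with $E_u|I(t_1)|\le\eta$.

The number of episodes begun by time $t_0$ is dominated by a Yule process whose rate $\beta\Delta\le\kappa\beta\rho$ is bounded. It therefore has a uniform geometric tail. Choose an integer $\Lambda\ge2$, independent of the graph and the law, such that this number reaches $\Lambda$ with probability at most $\eta/\Lambda$. Let $\sigma$ be the earlier of $t_1$ and the start of the $\Lambda$-th episode. Then
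$$E_u|I(\sigma)|\le2\eta.\tag{7}$$
Eventually the ball of radius $\Lambda+2k+2$ around $u$ induces a tree, which we root at $u$. Up to time $\sigma$, the nodes ever infected form a subtree that contains $u$ and has depth less than $\Lambda$.

*A drift inequality.* Call a path $(v_0,\dots,v_k)$ directed away from $u$ a *front* if

- $v_0$ is in its first episode;
- $v_1$ has never been infected;
- none of its $k$ edges has ever been cut.

There are at most $\Delta^k|I|$ fronts. Give each the weight $w_{v_k}\le1$, and let $F$ be the total weight. Let $\nu$ be the sum, over fronts, of the weight times the current cutting rate of the last edge. Let $Q$ be the number of previously cut edges that join the end of a front to one of its children.

The end $v_k$ of a front is at distance at least $k$ from every node ever infected, and so are its children. If $h$ is odd, then $k>r$, so none of their cutting marks can have been accepted or can be accepted now. Hence
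$$\nu\le\phi_hF\ \text{ always},\qquad Q=0\ \text{ if }h\text{ is odd}.\tag{8}$$

A front is destroyed when $v_0$ recovers, when $v_1$ is infected, or when one of its edges is cut. The first $k-1$ edges are cut at total rate at most $2(k-1)\phi$. The infection of $v_1$ occurs at rate $\beta$. It creates the front $(v_1,\dots,v_k,y)$ for each child $y$ of $v_k$ whose edge has never been cut. The sum of $w_y$ over all children is
$$\rho w_{v_k}-w_{v_{k-1}}\ge\rho w_{v_k}-1.\tag{9}$$
Put $g=\beta\rho-\delta-2(k-1)\phi$. Summing over fronts, we find that before $\sigma$,
$$\mathcal AF\ge gF-\nu-\beta Q-2\beta\Delta^k|I|.$$

Since $w_u=1$, applying (9) level by level gives $F(0)\ge\rho^k-k\Delta^{k-1}$. Integrate the drift inequality up to $\sigma$, and use (2), (7), $\Delta\le\kappa\rho$, and $\beta\to0$. This yields, uniformly over the laws considered,
$$E_u\int_0^\sigma(\nu-gF+\beta Q)\,dt\ge\big(1-2\eta\kappa^k-o(1)\big)\rho^k.\tag{10}$$

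*Proof of (i).* Eventually $g>\phi$, so by (8) the left side of (10) is nonpositive. This is a contradiction if $2\eta\kappa^k<1$.

*Lower bound in (ii).* Eventually $0<g<\phi_h$, and (8) gives $\nu-gF\le(1-g/\phi_h)\nu$. An edge is the last edge of at most one front, so $E_u\int_0^\sigma\nu\,dt\le E_u[C]$.

An edge contributes to $Q$ only after its first cut, and only while one particular ancestor is in its first episode. Given the history at that cut, the expected duration of this contribution is at most $1/\delta$. Thus $E_u\int_0^\sigma Q\,dt\le E_u[C]/\delta$. Now (10) implies
$$\Big(\frac{\delta+h\phi-\beta\rho}{\phi_h}+\frac\beta\delta\Big)E_u[C]\ge\big(1-2\eta\kappa^k-o(1)\big)\rho^k.$$
Since $\beta\to0$ and $\eta$ is arbitrary, the proof is complete. ∎

**Remark IV.3.** For regular graphs in this regime, the theorem answers the question of [2] about information structures. Knowledge of one's own state permits containment up to $b=\delta+\phi$. Knowledge of the neighbors' states permits it up to $b=\delta+3\phi$. In the range $\delta<b<\delta+\phi$, where both suffice, the second reduces the optimal cost by the factor $2(\delta+\phi-b)/(\delta+2\phi-b)$. The ring law that reaches $\delta+3\phi$ cuts edges between two *susceptible* nodes, which neither the model of [2] nor that of [4] does. Information beyond radius $k$ does not change the leading-order cost.

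## V. Heterogeneous Case

On a general network, distance alone need not identify the edges worth cutting. We show that a fixed list of edges for each node is enough. The graph and the prices are now arbitrary.

**Assumption V.1.** The unit of time and the number $\Gamma$ are such that $1\le\delta_i,\phi_i\le\Gamma$ and $\beta_i\le\Gamma$ for all $i$. Some law, of any radius, satisfies $E_u[S]\le N$ and $E_u[C]\le J$ for all $u$, where $J>0$.

**Definition V.2.** A *list law of range $L$* assigns to each node $i$ a set $W_i$ of edges whose endpoints are within distance $L$ of $i$ in $\mathcal G_0$. It accepts a cutting mark on $e$ exactly when $e\in W_i$ for some infected node $i$. It accepts a rewiring mark on $e$ exactly when no infected node is within distance $L$ of an endpoint of $e$ in $\mathcal G_0$.

Such a law is memoryless and has radius $L$. Fix $\varepsilon\in(0,1]$ and define
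$$\eta=\frac\varepsilon8,\quad\lambda=\frac{\eta N}J,\quad U=(1+\eta)N,\quad M=\Big\lceil\frac{4\Gamma U^3}\eta\Big\rceil,\quad\theta=\frac{\eta\lambda}{MU},\quad\chi=\frac U{1-2\eta}.$$
An initially infected node $i$ infects a neighbor $j$ with probability at least $\beta_j/(\beta_j+\delta_i+\phi_i+\phi_j)\ge\beta_j/(4\Gamma)$ under every law. Assumption V.1 therefore implies
$$\bar b:=\max_i\sum_{j:\{i,j\}\in\mathcal E_0}\beta_j\le4\Gamma N.\tag{11}$$

We need two propositions. The first replaces the given law by one whose outbreak size has a controlled second moment.

**Proposition V.3.** *There is a law $\pi^*$ that never rewires and satisfies $E_u[S+\lambda C]\le U$ and $E_u[S^2]\le4\Gamma U^3$ for all $u$.*

*Proof.* Let $V(I,\mathcal E)$ be the infimum of $E[S+\lambda C]$ over laws that never rewire, when $I$ is infected and $\mathcal E$ is present initially. After uniformization, this is a finite Markov decision problem in which every policy terminates. By dynamic programming [12], the infimum is attained by the law $\pi^*$ that accepts a mark on $e\in\mathcal E$ exactly when
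$$D_e:=V(I,\mathcal E)-V(I,\mathcal E\setminus\{e\})>\lambda c_e.$$
Under $\pi^*$, the process $\Xi(t)=S(t)+\lambda C(t)+V(I(t),\mathcal E(t))$ is a martingale. Here $S(t)$ and $C(t)$ are the recoveries and the price accumulated by time $t$.

A law can simulate several copies of the process on the same marks, each under its own law. Suppose that it never rewires, and that it removes an edge whenever a copy does. If the real edge set is initially contained in that of each copy, this remains true. If the real infected set is initially contained in the union of those of the copies, this also remains true. Every real recovery or cut is then a recovery or cut in some copy.

Simulating the law of Assumption V.1 gives $V(\{u\},\mathcal E_0)\le N+\lambda J=U$. Simulating one or two copies of $\pi^*$ shows that $V$ is increasing in both arguments and that
$$V(I\cup\{i\},\mathcal E)\le V(I,\mathcal E)+U.\tag{12}$$
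We also have
$$D_e\le\lambda c_e+\Gamma U.\tag{13}$$
To see this for $e=\{i,j\}$, simulate $\pi^*$ from $(I,\mathcal E\setminus\{e\})$ and accept the first cutting mark on $e$. At each earlier arrow along $e$, start a further copy of $\pi^*$ with all edges present and only the head of that arrow infected. These copies account for every infection through $e$, and their expected number is $(\beta_i+\beta_j)/(\phi_i+\phi_j)\le\Gamma$.

Now run $\pi^*$ from $u$. By (12), each infection or recovery changes $\Xi$ by at most $U$ in absolute value. By (13), a cut of $e$ changes it by an amount whose square is at most $\Gamma UD_e$. The value $V$ starts at most at $U$, and increases only at the $S-1$ infections, each time by at most $U$. Hence the $D_e$ of all cuts sum to at most $US$.

The squared jumps of $\Xi$ thus sum to at most $(2+\Gamma)U^2S$. Since $S\le\Xi(\infty)$,
$$E_u[S^2]\le U^2+(2+\Gamma)U^3\le4\Gamma U^3.\qquad∎$$

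We next bound the spread under given lists by counting paths in the marks. A *route* from $(i,s)$ is a trajectory that starts at node $i$ at time $s$, jumps only along arrows, and meets no recovery mark before its final time. It is *open* if, for every edge $e$ that it crosses, no cutting mark occurred on $e$ at an earlier time at which the route was at a node $v$ with $e\in W_v$. Every portion of an open route is open.

Consider the open routes from $(i,0)$ with at most $\ell$ jumps.

- Let $R_\ell(i,e)$, the *risk* of $e$, be the expected number of arrows along $e$ that are used by at least one such route.
- Let $\chi_\ell$ be the maximum over $i$ of the expected number of recovery marks at which such a route ends.

Both quantities decrease when the lists grow, and $\chi_0=1$. A node occupied by an open route with at most $\ell-1$ jumps emits arrows at rate at most $\bar b$ and has recovery marks at rate at least $1$. Hence
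$$\sum_eR_\ell(i,e)\le\bar b\,\chi_{\ell-1}.\tag{14}$$
In particular, $\chi_\ell\le1+\bar b\chi_{\ell-1}$ is finite.

**Proposition V.4.** *If $R_\ell(i,e)\le\theta c_e$ for all $i$ and all $e\notin W_i$, then $\chi_\ell\le\chi$.*

*Proof.* Run $\pi^*$ from node $i$ on the same marks. Let $I^*$ be its infected set and $\sigma$ the first time that $|I^*|=M$. Take an open route from $(i,0)$ with at most $\ell$ jumps that ends at a recovery mark. It stays in $I^*$ until it first crosses an edge that $\pi^*$ has removed.

If it never crosses such an edge, its final mark is a recovery under $\pi^*$. The expected number of these marks is at most $U$. Otherwise, let $e$ be the first such edge, and let $s$ be the time at which $\pi^*$ removed it.

Suppose that $s\ge\sigma$. Then the route is at one of the $M$ nodes of $I^*(\sigma)$ at time $\sigma$, and its remainder is open. By the strong Markov property and Proposition V.3, the expected number of marks reached in this way is at most
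$$M\chi_\ell\,P_i(S\ge M)\le\chi_\ell\,E_i[S^2]/M\le\eta\chi_\ell.$$

Suppose that $s<\sigma$. At time $s$ the route is at a node $v\in I^*(s)$, and openness forces $e\notin W_v$. The portion from $(v,s)$ to the crossing of $e$ is open, and so is the portion after it. Apply the strong Markov property at the cut and then at the crossing arrow. For a given cut and a given $v$, the expected number of marks reached is at most $R_\ell(v,e)\chi_\ell\le\theta c_e\chi_\ell$. There are fewer than $M$ choices of $v$. Summing over the cuts gives at most
$$M\theta\chi_\ell\,E_i[C]\le M\theta\chi_\ell\,U/\lambda=\eta\chi_\ell.$$

Maximizing over $i$ yields $\chi_\ell\le U+2\eta\chi_\ell$. Since $\chi_\ell$ is finite, $\chi_\ell\le\chi$. ∎

We can now state the main result of this section.

**Theorem V.5.** *Under Assumption V.1, for every $\varepsilon\in(0,1]$ there is a list law of range $L=O(N/\varepsilon)$ such that, from every initial state,*
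$$E[S]\le(1+\varepsilon)N\,|I(0)|,\qquad E[C]\le O\big(\Gamma^3N^7\varepsilon^{-4}\big)\,J\,|I(0)|.$$
*The implied constants are absolute. For fixed $N,\Gamma,\varepsilon$, and given $J$, a randomized algorithm finds such lists with probability at least $1-1/n$, in expected time polynomial in $n$ and $J/\min_ec_e$.*

*Proof.* Let $L=\lceil\chi/\eta\rceil$ and start from empty lists. In round $\ell=1,\dots,L$, compute the risks $R_\ell$ for the current lists, and add to each $W_i$ every edge with $R_\ell(i,e)>\theta c_e$. Both endpoints of such an edge are within distance $L$ of $i$.

Risks decrease when lists grow, so Proposition V.4 gives $\chi_\ell\le\chi$ after round $\ell$. By (14), each round therefore adds edges of total price at most $\bar b\chi/\theta$ to each list. The final lists satisfy
$$\chi_L\le\chi,\qquad\sum_{e\in W_i}c_e\le L\bar b\chi/\theta.\tag{15}$$

Run the resulting law. A chain of at most $L$ successive transmissions traces a route, which we claim is open. Otherwise, an edge $e$ that it crosses had an earlier cutting mark while the chain was at a node listing $e$. That node was infected, so the mark was accepted. From then until the crossing, the chain kept an infected node within distance $L$ of $e$. Hence $e$ was not rewired and could not have transmitted the infection.

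Assign generation $0$ to the initial episodes, and generation $j+1$ to an episode caused by one of generation $j$. Let $n_j$ be the expected number of episodes of generation $j$. Distinct episodes end at distinct recovery marks. Applying the strong Markov property at the start of each episode of generation $j$, we obtain from (15)
$$n_j+n_{j+1}+\dots+n_{j+L}\le\chi n_j.$$
So for each $j$ there is $j'\in(j,j+L]$ with $n_{j'}\le\eta n_j$, and the generations from $j$ to $j'-1$ contribute at most $\chi n_j$. Iterating from $j=0$,
$$E[S]\le\frac{\chi}{1-\eta}|I(0)|\le\frac{1+\eta}{1-3\eta}N|I(0)|\le(1+\varepsilon)N|I(0)|.$$

Each edge is cut at rate at most $2\Gamma$. By (2) and (15), $E[C]\le2\Gamma(L\bar b\chi/\theta)E[S]$. The cost bound follows from (11), $\chi\le2N$, and $1/\theta=O(\Gamma N^3J/\varepsilon^3)$.

For the algorithm, estimate each risk to within $\theta c_e/4$ and add $e$ when the estimate exceeds $3\theta c_e/4$. This adds every required edge and at most doubles the price bound in (15). The count defining $R_\ell(i,e)$ can be sampled by enumerating the jump sequences of routes with at most $L$ jumps. On average there are at most $\sum_{j\le L}\bar b^j$ of them, which is bounded for fixed $N,\Gamma,\varepsilon$.

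A route must jump or end in any interval in which every node has a recovery mark. The count is therefore at most the number of arrows along $e$ during $L+1$ successive minimal such intervals, so its variance is polynomial in $n$. Chebyshev's inequality and a union bound over the $nmL$ estimates show that polynomially many samples suffice. ∎

**Remark V.6.** The range must depend on $N$. Take $\delta=\phi=1$ and regular graphs in Theorem IV.2, so that eventually $\Gamma=1$ is admissible. For any finite $r$ and any noninteger $b>2r+2$, a fully informed planner achieves a fixed bound $N$, while no law of radius $r$ achieves any fixed bound.

## VI. Numerical Illustration

The table evaluates the leading term of (6) for a regular network with $d=100$, $\delta=1$, and $\phi=1/2$. The entries are values of the asymptotic formula and do not come from simulations. The symbol $\infty$ refers to part (i) of Theorem IV.2.

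| $b=\beta d$ | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|---|
| 1.4 | $500$ | $167$ | $167$ | $167$ |
| 1.8 | $\infty$ | $500$ | $500$ | $500$ |
| 2.4 | $\infty$ | $5.0\times10^4$ | $1.7\times10^4$ | $1.7\times10^4$ |
| 2.8 | $\infty$ | $\infty$ | $5.0\times10^4$ | $5.0\times10^4$ |
| 3.4 | $\infty$ | $\infty$ | $5.0\times10^6$ | $1.7\times10^6$ |

Along a row, more information first makes containment possible, then saves at most a constant factor, and then has no further effect. Down the last column, each increase of $b$ by $2\phi$ multiplies the cost by $d$, even for a planner who observes everything.

## VII. Conclusion

We have analyzed rate-limited edge cutting over all causal adaptation laws for the exact SIS process. With homogeneous rates and rewiring that can be postponed, observation radius $r$ yields the stability condition $\beta\rho<\delta+(2r+1)\phi$ on every graph. On tree-like regular graphs of large degree this condition is asymptotically sharp, and a memoryless ring law attains the optimal cost. On arbitrary heterogeneous networks, lists built from transmission risks approximate the best centralized law within a factor that depends only on the outbreak bound, the accuracy, and the spread of the rates.

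Three questions remain open. The first is the sharp cost on networks with many short cycles. The second is the best dependence on $N$ in Theorem V.5, which we have not tried to optimize. The third is the value of information when rewiring is subject to a positive minimum rate.
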